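\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Multi-armed Bandit Problem with Arbitrary Known Trend: Logarithmic Regret for Most Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-armed bandit problem with known trend, the reward of an arm is a random variable of unknown mean multiplied by a known function of the number of pulls of that arm. The logarithmic regret bound of Bouneffouf and F\'eraud needs gaps so large that the trend never changes the best arm. We propose a polynomial-time algorithm, Planning UCB (P-UCB), that handles arbitrary bounded trends and competes with the best policy for the whole horizon $T$. With $K$ arms and any trends, its regret is $O(K^4\delta^{-2}\ln T)$ for all but a fraction $\delta$ of the mean vectors, and $O((K\ln T)^{1/3}T^{2/3})$ for every mean vector. We prove that the first bound is optimal in $T$ and $\delta$, and that the second is optimal up to its logarithmic factor.
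\end{abstract}

\section{Introduction}

In the stochastic Multi-Armed Bandit (MAB) problem, a player pulls one of $K$ arms at each of $T$ steps and collects a reward drawn from the unknown distribution of that arm. When the distributions are fixed, one arm is best throughout, and the cost of finding it grows like $\ln T$.

Bouneffouf and F\'eraud \cite{BF} introduced a variant in which the reward of the $s$-th pull of an arm is multiplied by a known trend $D(s)$. For their algorithm A-UCB they state the regret bound
\begin{equation}\label{eq:source}
\max_i\mu_i\,D_{\max}\sum_i\frac{8\ln T}{\Delta_i'^2}+K\frac{\pi^2}{3},
\qquad \Delta_i'=\frac{D_{\min}}{D_{\max}}\mu_{i^*}-\mu_i ,
\end{equation}
where the $\mu_i$ are the means and $i^*$ is the optimal arm. The derivation needs $\Delta_i'>0$: the optimal arm at its worst must beat arm $i$ at its best. Is logarithmic regret still possible when the trend does affect which arms should be played?

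The applications in \cite{BF} lead to this question. The trend decreases in active learning and music recommendation, increases in interface recommendation, and is bell-shaped in one of the simulations. In each case $D_{\min}/D_{\max}$ can be close to zero. For a general trend, the best policy may share the horizon among several arms and need not be greedy. Exploration is also more costly than usual, since a misplaced pull can lose a constant amount even when the means are equal.

We answer the question for all bounded trends, which may also differ between arms. We replace $\Delta'_i$ by a \emph{margin} $\gamma_i$ and give an algorithm with regret $O(K^2\sum_i\gamma_i^{-2}\ln T)$. We then show that no trend can make the margin small on a large set: the values of $\mu_i$ for which $\gamma_i<\gamma$ have measure at most $18\gamma$. Together with our lower bounds, this determines three rates for fixed $K$ and the hardest trend. The regret is of order $\ln T$ for typical means and, up to logarithmic factors, of order $T^{1/3}$ on average over the means and $T^{2/3}$ for the worst means. One algorithm attains all three.

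Section \ref{sec:related} discusses earlier work. Section \ref{sec:statement} gives the model, the algorithm and the upper bounds with their proofs. Section \ref{sec:evaluation} uses two synthetic trends to prove the lower bounds and to compare with A-UCB. Section \ref{sec:conclusion} concludes.

\section{RELATED WORK}
\label{sec:related}

Logarithmic regret for stationary arms goes back to Lai and Robbins \cite{LR}, and the UCB1 index to Auer et al.\ \cite{ACF}. A-UCB \cite{BF} multiplies this index by the current value of the trend and is compared with a greedy oracle. A follow-up \cite{B16} treats the same model; we were unable to consult its text.

The model is a rested bandit, meaning that an arm changes only when pulled. For monotone reward curves, Heidari et al.\ \cite{HKR} showed that the optimal policy is greedy if the curves decrease and plays a single arm if they increase. For unknown decreasing curves (rotting bandits \cite{LCM}), Seznec et al.\ \cite{S19,S20} obtain regret $\tilde O(\sqrt{KT})$, which on that subclass is better than our worst-case bound. They also prove logarithmic bounds in terms of the gaps between the rewards that the optimal policy takes and those that it leaves. These gaps shrink with $T$ when slowly decaying arms share the horizon.

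For unknown increasing concave curves, Metelli et al.\ \cite{MTPR} and Fiandri et al.\ \cite{FMT} obtain $\tilde O(T^{2/3})$ under further conditions. The latter also prove a lower bound of order $T^{2/3}$, and show that linear regret is unavoidable in general. Amichay and Mansour \cite{AM} find the rate $\tilde\Theta(K^{3/5}T^{4/5})$ for increasing linear curves of unknown slope. They combine instance-dependent and worst-case bounds by halting exploration at a threshold. Lindner et al.\ \cite{LHK} prove asymptotically sublinear regret for single-peaked curves.

The closest fast rates are due to Berthet and Perchet \cite{BP}, who minimize a smooth convex function of the proportions of pulls. In our normalization, they obtain $O(\ln T)$ for a nondegenerate optimum at a vertex, and $O(\ln^2T)$ for an interior optimum under strong convexity. Convexity corresponds here to non-increasing trends.

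Several of our ingredients have earlier sources. Bounding a margin for most inputs is the approach of the isolation lemma \cite{MVV} and of smoothed analysis \cite{BV}. Our proof of Theorem \ref{thm:generic} adapts the injective shift of weights from Ta-Shma's proof of the isolation lemma \cite{TS}. A bonus that vanishes for well-sampled arms appears in MOSS \cite{AB}, and checking an optimistic action against pessimistic estimates appears in conservative bandits \cite{WSLS}. The lower bounds use a standard change of measure, as presented in \cite{GMS}.

To our knowledge, the present bounds are the first logarithmic ones that allow a trend of any shape. They assume no monotonicity, smoothness or dominant arm. Unlike the work on rotting and rising bandits, and as in \cite{BF}, they rely on the trend being known.

\section{PROBLEM STATEMENT}
\label{sec:statement}

We first fix the setting, then give the algorithm and the theorems, and then prove them.

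Let $2\le K\le T$. Arm $i$ has i.i.d.\ draws $r_i(1),r_i(2),\ldots$ in $[0,1]$ with unknown mean $\mu_i$, independent across arms. It also has a known trend $D_i:\{1,\ldots,T\}\to[0,1]$. The $s$-th pull of arm $i$ pays $r_i(s)D_i(s)$ and, as in Algorithm 1 of \cite{BF}, reveals $r_i(s)$. If $D_i(s)>0$, this is the same as observing the payment. Trends bounded by $D_{\max}$ are handled by rescaling, which multiplies all bounds by $D_{\max}$. The horizon $T$ is known; Proposition \ref{prop:aucb} shows that this is necessary.

We write $C$ for absolute constants, $z_+=\max(z,0)$, and
\[
L=2\ln T,\qquad A=100K\sqrt L,\qquad \Lambda=(KL)^{1/3}T^{2/3}.
\]

\textbf{Definition 1.} The cumulative trend is $F_i(n)=\sum_{s=1}^nD_i(s)$. An \emph{allocation} is a vector $m$ of $K$ nonnegative integers with sum $T$. The optimal gain and the \emph{loss} of $m$ are
\[
V=\max_m\sum_i\mu_iF_i(m_i),\qquad g(m)=V-\sum_i\mu_iF_i(m_i).
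\]
We fix an optimal allocation $m^*$ and put $x_i^*=F_i(m_i^*)$.

\textbf{Definition 2.} If $N$ is the vector of final pull counts of a policy, its expected regret is $R(T)=E[g(N)]$.

The event $\{N_i\ge s\}$ is independent of $r_i(s)$, so every policy has expected gain $E[\sum_i\mu_iF_i(N_i)]$. Hence $V$ is the gain of the best policy that knows the means. In particular, our upper bounds also hold against the greedy oracle of \cite{BF}.

\textbf{Definition 3.} The \emph{margin} $\gamma_i$ of arm $i$ is the largest $\gamma\in(0,1]$ such that every allocation $m$ satisfies
\begin{equation}\label{eq:margin}
g(m)\ \ge\ \max\Big\{\frac{\gamma}{L},\frac{A}{\sqrt y}\Big\}\,\min\Big\{d,\frac{d^2}{y}\Big\},
\qquad d=|F_i(m_i)-x_i^*|,\quad y=x_i^*+\frac{A^2}{\gamma^2}.
\end{equation}
If there is no such $\gamma$, then $\gamma_i=0$.

The right side of (\ref{eq:margin}) is continuous and nondecreasing in $\gamma$. If (\ref{eq:margin}) holds, all optimal allocations have the same $x_i^*$, so $\gamma_i$ does not depend on the choice of $m^*$. The condition asks that the loss grow quadratically near the optimum and linearly far from it. Both terms of the maximum are at most $\gamma$. So in the classical problem $D_i\equiv1$, a suboptimal arm has margin at least its gap, and the best arm has margin at least the smallest gap.

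\subsection{Planning Upper Confidence Bound}

P-UCB works in rounds. At the start of a round, let $n_j$ be the number of pulls of arm $j$, let $\hat\mu_j$ be the average of its draws, and let $c_j=\sqrt{L/n_j}$. The index of collecting a cumulative trend $z\ge0$ from arm $j$ is
\[
I_j(z)=\hat\mu_jz+2c_j(z-8n_j)_+ .
\]
The bonus thus applies only to amounts much larger than the current sample size. The algorithm plans the whole horizon with this index and doubles the sample of one arm on which the plan is still optimistic. It stops exploring when there is no such arm.

For counts $n$ and an allocation $p$, the \emph{excess} is $\ex(n,p)=\sum_j(n_j-p_j)_+$. To \emph{commit to} $p$ is to spend every remaining step on an arm $j$ whose current count is below $p_j$. Such an arm exists until time $T$. To \emph{fall back} is to commit to the most recently stored reserve, or to the current plan if no reserve has been stored.

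\begin{algorithm}[H]
\caption{The P-UCB algorithm}
Pull each arm once. Then repeat the following round, stopping as soon as $T$ pulls have been made.
\begin{enumerate}
\item Compute an allocation $m$, the \emph{plan}, that maximizes $\sum_jI_j(F_j(m_j))$, and let $J$ be the maximum. Put $x_j=F_j(m_j)$, $S=\{j:x_j>8n_j\}$ and $U=\sum_{j\in S}c_jx_j$.
\item If $S=\emptyset$: commit to $m$ if $\ex(n,m)\le\Lambda$, and fall back otherwise.
\item Among the arms $j\in S$ with $c_jx_j\ge U/(2K)$, select an arm $i$ with the fewest pulls. The \emph{proposal} $n'$ is $n$ with $n_i$ doubled.
\item If $n_i\ge\Lambda/K$: compute an allocation $p$ that maximizes
$P(p)=\sum_j(\hat\mu_j-c_j)F_j(p_j)-\ex(n',p)$.
Store $p$ as the \emph{reserve} if $P(p)\ge J-40\Lambda$, and fall back otherwise.
\item Pull arm $i$ until its count is $n_i'$.
\end{enumerate}
\end{algorithm}

There are at most $1+K\log_2T$ rounds. Both objectives are sums over arms, so dynamic programming maximizes each in $O(KT^2)$ operations. The algorithm does not use the margins.

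\begin{thm}\label{thm:main}
For all trends and all reward distributions, P-UCB satisfies the following bounds.
\begin{enumerate}
\item[(i)] $\displaystyle R(T)\le CK^2\sum_{i=1}^K\frac{\ln T}{\gamma_i^2}$.
\item[(ii)] $R(T)\le45\,(2K\ln T)^{1/3}T^{2/3}+1$.
\item[(iii)] Suppose that all arms have the same cumulative trend $F$. Let $\theta$ be the largest number in $[0,1]$ such that $F(a+b)-F(a)\ge\theta F(b)$ for all integers $a,b\ge0$ with $a+b\le T$. If $\Delta_i=\theta\mu_1-\mu_i>0$ for all $i\ge2$, then
$\displaystyle R(T)\le C\sum_{i\ge2}\frac{\ln T}{\Delta_i^2}$.
\end{enumerate}
\end{thm}

Part (iii) shows that the factor $K^2$ disappears in the regime of (\ref{eq:source}). Indeed $\theta\ge D_{\min}/D_{\max}$, so $\Delta_i\ge\Delta_i'$. For a nondecreasing trend $\theta=1$, however small $D_{\min}$ is. The next theorem shows that part (i) is useful for every trend.

\begin{thm}\label{thm:generic}
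Fix $T$ and any trends.
\begin{enumerate}
\item[(i)] For every arm $i$, all values of the other means and all $\gamma>0$, the set $\{\mu_i\in[0,1]:\gamma_i<\gamma\}$ has Lebesgue measure at most $18\gamma$.
\item[(ii)] Let the means be drawn independently from densities on $[0,1]$ bounded by $\rho$, and let $0<\delta<1$. With probability at least $1-\delta$ over the means, and for all reward distributions with these means, P-UCB satisfies
\[
R(T)\le C\rho^2K^4\,\frac{\ln T}{\delta^2}.
\]
Its regret averaged over the means is at most $C\rho K^{13/6}T^{1/3}(\ln T)^{2/3}$.
\end{enumerate}
\end{thm}

The exceptional set of means may depend on $T$ and on the trends. The algorithm knows neither $\delta$ nor the densities.

\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:reduction} gives the worst-case bound. It also reduces the other two bounds to controlling the proposals and the last plan. Lemmas \ref{lem:noise} and \ref{lem:safe} obtain this control from the margins, and Lemma \ref{lem:dominant} obtains it from the gaps $\Delta_i$.

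If $KL>T$, all three bounds follow from $R(T)\le T$, because $\gamma_i,\Delta_i\le1$ and $T\le\Lambda$. We therefore assume $KL\le T$, which gives $K<T$ and $\sqrt{KLT}\le\Lambda$. We use two facts.

\begin{fact}[Hoeffding]\label{fact:hoeffding}
Let $\hat\mu_j(n)$ be the average of the first $n$ draws of arm $j$. Each of the events $\hat\mu_j(n)-\mu_j\ge u$ and $\hat\mu_j(n)-\mu_j\le-u$ has probability at most $e^{-2nu^2}$ for $u>0$. By integration, $E|\hat\mu_j(n)-\mu_j|^4\le n^{-2}$.
\end{fact}

\begin{fact}\label{fact:commit}
Any allocations $N$ and $p$ satisfy $g(N)\le g(p)+\ex(N,p)$. Committing to $p$ from counts $n$ gives a final loss of at most $g(p)+\ex(n,p)$.
\end{fact}

For Fact \ref{fact:commit}, note that $\mu_jF_j$ has increments in $[0,1]$, so $g(N)-g(p)\le\sum_j(p_j-N_j)_+=\ex(N,p)$. Committing to $p$ does not change the excess over $p$.

Let $\cE$ be the event that $|\hat\mu_j(n)-\mu_j|\le\sqrt{L/n}$ for all $j$ and all $n\le T$. By Fact \ref{fact:hoeffding} it fails with probability at most $2KT^{-3}$, so its complement contributes at most $1$ to the regret.

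We record three properties of a round. First, the arms eligible in step 3 contribute at least $U/2$ to $U$. They all have $c_j\le c_i$, and $\sum_jx_j\le T$. So the selected arm satisfies
\begin{equation}\label{eq:select}
U\le2Kc_ix_i\qquad\text{and}\qquad U\le2Tc_i .
\end{equation}
Second, put $\xi_j=\hat\mu_j-\mu_j$ and write
\[
I_j(z)=\mu_jz+\xi_j\min(z,8n_j)+(\xi_j+2c_j)(z-8n_j)_+ .
\]
We have $c_j\min(z,8n_j)\le\sqrt{8Lz}$, and $|\xi_j|\le c_j$ on $\cE$. Hence, on $\cE$,
\begin{equation}\label{eq:index}
-\sqrt{8Lz}+c_j(z-8n_j)_+\ \le\ I_j(z)-\mu_jz\ \le\ \sqrt{8Lz}+3c_j(z-8n_j)_+ .
\end{equation}
Third, put $d_j=|x_j-x_j^*|$ and $t_j=|\min(x_j,8n_j)-\min(x_j^*,8n_j)|$, so that $t_j\le\min(d_j,8n_j)$. The plan satisfies $\sum_jI_j(x_j)\ge\sum_jI_j(x_j^*)$. The same decomposition of $I_j$ then gives, on $\cE$,
\begin{equation}\label{eq:plan}
g(m)\le3U+\sum_j|\xi_j|t_j,\qquad\text{and}\qquad |\xi_j|t_j\le\sqrt{8Ld_j}.
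\end{equation}

\begin{lem}\label{lem:reduction}
On $\cE$ we have $g(N)\le45\Lambda$. We also have $g(N)\le45Q$ on $\cE$ for any $Q\ge0$, possibly random, such that
\begin{enumerate}
\item[(a)] every proposal satisfies $\sum_j(n_j'-m_j^*/2)_+\le Q$, and
\item[(b)] in a round with $S=\emptyset$, the plan satisfies $g(m)+\ex(n,m)\le Q$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider a round in which $S=\emptyset$ or the test of step 4 is run. In the first case $U=0$. In the second, (\ref{eq:select}) gives $U\le2T\sqrt{KL/\Lambda}=2\Lambda$. Whenever $\sum_jz_j\le T$, we have $\sum_j\sqrt{8Lz_j}\le\sqrt{8KLT}\le3\Lambda$. Summing (\ref{eq:index}) at $x^*$ and at $x$ gives
\[
V-3\Lambda+\sum_jc_j(x_j^*-8n_j)_+\ \le\ J\ \le\ V-g(m)+9\Lambda .
\]
Since also $\sum_jc_j\min(x_j^*,8n_j)\le3\Lambda$, such a round satisfies
\begin{equation}\label{eq:late}
g(m)\le12\Lambda,\qquad V-3\Lambda\le J\le V+9\Lambda,\qquad\sum_jc_jx_j^*\le15\Lambda .
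\end{equation}

On $\cE$ we have $P(p)\le V-g(p)-\ex(n',p)$. So when a reserve $p$ is stored, $g(p)+\ex(n',p)\le V-J+40\Lambda\le43\Lambda$. The initial pulls and the untested doublings amount to at most $2\Lambda/K$ pulls per arm, hence at most $2\Lambda$ pulls in all. Fact \ref{fact:commit} now covers every way in which the run can end.
\begin{itemize}
\item If step 2 accepts the plan, the final loss is at most $13\Lambda$.
\item If a reserve exists and the algorithm falls back or reaches time $T$ in step 5, the final loss is at most $43\Lambda+2\Lambda$.
\item If no reserve exists, all pulls so far were untested. Falling back then loses at most $12\Lambda+2\Lambda$, and reaching time $T$ in step 5 implies $g(N)\le T\le2\Lambda$.
\end{itemize}
This proves the first claim.

Now assume (a) and (b). If step 2 accepts the plan, then $g(N)\le Q$. If time $T$ is reached in step 5, then $T\le\sum_jn_j'\le T/2+Q$, so $g(N)\le T\le2Q$. A fallback in step 2 implies $\Lambda<Q$ by (b). In step 4, (\ref{eq:late}) and (a) give
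\[
P(m^*)\ge V-2\sum_jc_jx_j^*-\ex(n',m^*)\ge J-39\Lambda-Q,
\]
so a fallback there also implies $\Lambda<Q$. After either fallback, $g(N)\le45\Lambda\le45Q$.
\end{proof}

For the next two lemmas, assume that all margins are positive. Put $h_j=A^2/\gamma_j^2$, $y_j=x_j^*+h_j$ and $H=\sum_j\gamma_j^{-2}$. Define
\[
Z_j=\max_{n\in\{1,2,4,\ldots\},\ n\le T}|\hat\mu_j(n)-\mu_j|\,\frac{\min(n,y_j)}{\sqrt{y_j}},
\qquad
W=12A\sum_j\frac{Z_j}{\gamma_j}+1024L\Big(\sum_j\frac{Z_j}{\sqrt{\gamma_j}}\Big)^2 .
\]

\begin{lem}\label{lem:noise}
We have $E[W^2]\le CK^3L^2H$. On $\cE$, every round satisfies $g(m)\le6U+2W$.
\end{lem}

\begin{proof}
By Fact \ref{fact:hoeffding}, summing over powers of two,
\[
E[Z_j^4]\le\sum_n\min(n/y_j,\,y_j/n)^2\le8/3 .
\]
The moment bound follows from $(\sum_ja_j)^2\le K\sum_ja_j^2$, $(\sum_ja_j)^4\le K^3\sum_ja_j^4$ and $L\ge1$.

Fix a round and write $g=g(m)$. Every $n_j$ is a power of two. We bound $|\xi_j|t_j$ in three cases.

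\emph{Case 1: $d_j>y_j$.} By (\ref{eq:margin}), $g\ge Ad_j/\sqrt{y_j}\ge A\sqrt{d_j}$. By (\ref{eq:plan}), $|\xi_j|t_j\le\sqrt{8L}\,g/A\le g/(4K)$.

\emph{Case 2: $d_j\le y_j$ and $x_j^*\le h_j$.} Here $t_j\le8\min(n_j,y_j)$ and $y_j\le2h_j$. So $|\xi_j|t_j\le8Z_j\sqrt{y_j}\le12AZ_j/\gamma_j$.

\emph{Case 3: $d_j\le y_j$ and $x_j^*>h_j$.} Here $x_j^*>y_j/2$. We claim that
\[
t_j\le32\,d_j\min(n_j,y_j)/y_j .
\]
If $n_j\ge y_j/32$, this follows from $t_j\le d_j$. Otherwise $8n_j<y_j/4<x_j^*$, so $t_j=0$ unless $x_j<8n_j$. In that event $d_j>y_j/4$, and $t_j\le8n_j\le32d_jn_j/y_j$. This proves the claim. By (\ref{eq:margin}), $g\ge\gamma_jd_j^2/(Ly_j)$, and therefore
\[
|\xi_j|t_j\le32Z_jd_j/\sqrt{y_j}\le32Z_j\sqrt{Lg/\gamma_j}.
\]

Sum over $j$ and apply $b\sqrt g\le g/4+b^2$ with $b=32\sqrt L\sum_jZ_j/\sqrt{\gamma_j}$. This gives $\sum_j|\xi_j|t_j\le g/2+W$, and (\ref{eq:plan}) completes the proof.
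\end{proof}

\begin{lem}\label{lem:safe}
On $\cE$, conditions (a) and (b) hold with $Q=2W+2\sum_jh_j+512KW^2/A^2$.
\end{lem}

\begin{proof}
We first show that the $j$-th coordinate of every proposal, and of the counts at the start of every round, is at most
\begin{equation}\label{eq:counts}
\max\{y_j/2,\ 8W^2/A^2\}.
\end{equation}
This holds initially because $y_j\ge2$. Let $i$ be the arm selected in some round. If $4n_i<y_i$, then $n_i'<y_i/2$. Otherwise $x_i^*\le y_i\le4n_i<x_i/2$, since $i\in S$. Hence $d_i>x_i/2>y_i$, and (\ref{eq:margin}) and (\ref{eq:select}) give
\[
g(m)\ \ge\ \frac{Ad_i}{\sqrt{y_i}}\ \ge\ \frac{Ax_i}{4\sqrt{n_i}}\ =\ 25Kc_ix_i\ \ge\ 12U .
\]
Lemma \ref{lem:noise} now yields $g(m)\le4W$. Since $x_i>8n_i$, the same display gives $g(m)\ge2A\sqrt{n_i}$. Thus $n_i'=2n_i\le8W^2/A^2$, which proves (\ref{eq:counts}). Condition (a) follows because $y_j\le m_j^*+h_j$.

For (b), let $S=\emptyset$. Then $U=0$ and $g(m)\le2W$. It suffices to show that every arm with $n_j>m_j$ has $n_j\le\max\{2h_j,512W^2/A^2\}$. Suppose that such an arm has $n_j>\max\{2h_j,8W^2/A^2\}$. By (\ref{eq:counts}), $n_j\le y_j/2$. So $y_j>4h_j$ and $x_j^*>3y_j/4$. On the other hand $x_j\le m_j<y_j/2$. Hence $d_j>y_j/4$, and (\ref{eq:margin}) gives $2W\ge g(m)\ge A\sqrt{y_j}/16$. We conclude that $n_j\le y_j/2\le512W^2/A^2$.
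\end{proof}

\begin{lem}\label{lem:dominant}
Under the assumptions of part (iii), let $B=L\sum_{j\ge2}\Delta_j^{-2}$. The allocation $m^*=(T,0,\ldots,0)$ is optimal, and on $\cE$ conditions (a) and (b) hold with $Q=260B$.
\end{lem}

\begin{proof}
Moving all $m_j$ pulls of an arm $j\ge2$ to arm $1$ increases the cumulative trend of arm $1$ by at least $\theta F(m_j)$. This does not decrease the gain, so $(T,0,\ldots,0)$ is optimal.

Apply the same move to a plan. The function $I_1$ is nondecreasing and convex with $I_1(0)=0$. So the optimality of the plan gives
\[
I_j(x_j)\ge I_1(x_1+\theta x_j)-I_1(x_1)\ge I_1(\theta x_j).
\]
By (\ref{eq:index}), for all $j\ge2$,
\begin{equation}\label{eq:exchange}
\Delta_jx_j\le2\sqrt{8Lx_j}+3c_j(x_j-8n_j)_+ .
\end{equation}
If $j\in S$, then $\sqrt{8Lx_j}\le c_jx_j$, so $\Delta_j\le5c_j$. Hence all counts and proposals for arm $j\ge2$ are at most $50L/\Delta_j^2$. Arm $1$ is selected only when $8n_1<F(T)$, so $n_1'\le\max\{1,F(T)/4\}\le T/2$. This proves (a).

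Let $S=\emptyset$. Then (\ref{eq:exchange}) gives $x_j\le32L/\Delta_j^2$ for $j\ge2$. With $d_1=F(T)-x_1$, (\ref{eq:plan}) gives
\[
\mu_1d_1-\sum_{j\ge2}\mu_jx_j=g(m)\le\sqrt{8Ld_1}+\sum_{j\ge2}\frac{16L}{\Delta_j}.
\]
Divide by $\mu_1$, which is at least every $\mu_j$ and every $\Delta_j$. We obtain $d_1\le\sqrt{8Bd_1}+48B\le d_1/2+52B$, so $d_1\le104B$. Finally $g(m)\le\mu_1d_1$ and $\ex(n,m)\le(1+d_1)+50B$. Since $B\ge1$, this proves (b).
\end{proof}

We can now conclude. Part (ii) is the first claim of Lemma \ref{lem:reduction}, and part (iii) follows from Lemmas \ref{lem:reduction} and \ref{lem:dominant}. For part (i), take $Q$ from Lemma \ref{lem:safe}. We have $2W\le A^2+W^2/A^2$, $\sum_jh_j=A^2H$ and $H\ge1$. Lemmas \ref{lem:reduction} and \ref{lem:noise} then give
\[
R(T)\le1+45E[Q]\le1+45\Big(3A^2H+\frac{513K\,E[W^2]}{A^2}\Big)\le CK^2LH .
\]
This proves Theorem \ref{thm:main}. \hfill$\square$

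\emph{Remark.} Part (iii) lacks the prefactor $\max_i\mu_i=\mu_1$ of (\ref{eq:source}). It is recovered, at the price of part (ii), by always accepting the plan in step 2 and deleting step 4. Lemma \ref{lem:dominant} is unaffected. On $\cE$ the run then ends with loss at most $\mu_1(d_1+\ex(n,m))$, or with $T\le2Q$ and loss at most $\mu_1T$. So $R(T)\le C\mu_1B+1$.

\subsection{Proof of Theorem \ref{thm:generic}}

We add a convex function to the objective and cancel its slope by shifting $\mu_i$. Every mean produced by this shift has a large margin, and the shift preserves measure. Lemma \ref{lem:phi} supplies the convex function.

\begin{lem}\label{lem:phi}
Let $0<\gamma\le1$ and $h=A^2/\gamma^2$. There is a smooth convex function $\phi$ on $[0,T]$ with $0\le\phi'\le18\gamma$ and the following property. For all $z,z^*\in[0,T]$, with $d=|z-z^*|$ and $y=z^*+h$,
\[
\phi(z)-\phi(z^*)-\phi'(z^*)(z-z^*)\ \ge\ \max\Big\{\frac\gamma L,\frac A{\sqrt y}\Big\}\min\Big\{d,\frac{d^2}y\Big\}.
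\]
\end{lem}

\begin{proof}
Take $\phi(0)=\phi'(0)=0$ and
\[
\phi''(s)=\frac{6\gamma}{L(s+h)}+\frac{6A}{(s+h)^{3/2}} .
\]
Since $h\ge1$ and $\ln(1+T)\le L$, we have $\phi'(T)\le6\gamma+12A/\sqrt h=18\gamma$.

Let $\kappa$ be the maximum in the statement. If $|s-z^*|\le y$, then $s+h\le2y$, so $\phi''(s)\ge2\kappa/y$. By Taylor's formula, the left side of the inequality is at least
\[
\frac{2\kappa}y\int_0^{\min(d,y)}(d-u)\,du\ \ge\ \frac{\kappa\,d\min(d,y)}y. \qedhere
\]
\end{proof}

For part (i) we may assume $18\gamma<1$. Fix the other means and put $G(m)=\sum_{j\ne i}\mu_jF_j(m_j)$. For $v\in[0,1-18\gamma]$, choose an allocation $m^v$ that maximizes
\[
G(m)+vF_i(m_i)+\phi(F_i(m_i)).
\]
Put $z_v=F_i(m_i^v)$ and $\sigma(v)=v+\phi'(z_v)\in[0,1]$. For any allocation $m$, with $z=F_i(m_i)$, the choice of $m^v$ gives
\[
\big[G(m^v)+\sigma(v)z_v\big]-\big[G(m)+\sigma(v)z\big]\ \ge\ \phi(z)-\phi(z_v)-\phi'(z_v)(z-z_v).
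\]
By Lemma \ref{lem:phi}, when $\mu_i=\sigma(v)$ the allocation $m^v$ is optimal and $\gamma_i\ge\gamma$.

Adding the optimality inequalities for $m^v$ and $m^{v'}$ gives $(v-v')(z_v-z_{v'})\ge0$. So $v\mapsto z_v$ is nondecreasing, and it takes finitely many values. Hence $\sigma$ is strictly increasing, and its domain splits into finitely many intervals on each of which it is a translation. Its image therefore has measure $1-18\gamma$. This proves (i).

For part (ii), note that $\{\mu:\gamma_i\ge\gamma\}$ is a finite union of polyhedra, hence measurable. Part (i) gives $\Pr(\gamma_i^{-2}>s)\le18\rho/\sqrt s$ for all $s>0$. With $H=\sum_i\gamma_i^{-2}$ and any $t>0$, taking expectations over the means,
\begin{equation}\label{eq:tail}
E[\min(H,t)]\le\sum_i\int_0^t\Pr(\gamma_i^{-2}>s)\,ds\le36\rho K\sqrt t .
\end{equation}
So $\Pr(H\ge t)\le36\rho K/\sqrt t$. The first claim follows from Theorem \ref{thm:main}(i) with $t=(36\rho K/\delta)^2$.

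Parts (i) and (ii) of Theorem \ref{thm:main} together give $R(T)\le CK^2L\min\{H,\Lambda/(K^2L)\}$. By (\ref{eq:tail}), the average of this bound is at most $C\rho K^2\sqrt{L\Lambda}=C\rho K^{13/6}T^{1/3}L^{2/3}$. \hfill$\square$

\section{EVALUATION}
\label{sec:evaluation}

We assess these guarantees on two synthetic trends, by proof and without simulation. The first shows that the rates cannot be improved. The second separates P-UCB from A-UCB.

The first trend is a step, a simple model of a user who gets used to an interface. Let $T$ be even. For all arms, let $D(s)=1/2$ for $s\le T/2$ and $D(s)=1$ for $s>T/2$. The draws are Bernoulli with means in $[1/4,3/4]$. We write $R_\mu$ for the regret under the means $\mu$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that every policy, possibly randomized, satisfies the following on the step trend.
\begin{enumerate}
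\item[(i)] Some $\mu$ has $R_\mu\ge c_0K^{1/3}T^{2/3}$.
\item[(ii)] Let $\mu$ be uniform on $[1/4,3/4]^K$ and let $KT^{-1/3}\le\delta\le1/32$. With probability at least $\delta$,
\[
R_\mu\ge c_0\,\frac{K^2}{\delta^2}\,\ln\frac{8\delta^3T}{K^3}.
\]
In particular, if $T\ge(32K)^3$, the average regret is at least $c_0KT^{1/3}$.
\end{enumerate}
\end{thm}

For $\delta\ge KT^{-1/4}$ the logarithm is at least $\frac14\ln T$. So for fixed $K$, the order $\delta^{-2}\ln T$ in Theorem \ref{thm:generic} is exact.

\begin{proof}
Here $F(n)=n/2+(n-T/2)_+/2$. If $N_{\max}$ is the largest coordinate of an allocation $N$, then
\[
F(T)-\sum_jF(N_j)=\tfrac12\min\{T/2,\ T-N_{\max}\}\ge\tfrac14(T-N_{\max}).
\]
Hence $V=\mu_{\max}F(T)$ and
\begin{equation}\label{eq:step}
g(N)\ge\frac{T-N_{\max}}{16}+\frac12\sum_j(\mu_{\max}-\mu_j)N_j .
\end{equation}

Let $\mu$ and $\mu'$ differ only at arm $i$. Suppose that under $\mu'$ this arm exceeds all others by at least $\epsilon$, and let $0<k\le T/2$. The event $\{N_i\le k\}$ is determined by the first $\lfloor k\rfloor$ draws of arm $i$, the draws of the other arms and the randomness of the policy. The Kullback--Leibler divergence between the two laws of these data is at most $\frac{16}3k(\mu_i-\mu_i')^2$, because the Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

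Let $p$ and $p'$ be the probabilities of this event under $\mu$ and $\mu'$. By the data processing inequality,
\[
p\ln(1/p')-\ln2\le\mathrm{kl}(p,p')\le\tfrac{16}3k(\mu_i-\mu_i')^2 .
\]
By (\ref{eq:step}), the loss under $\mu'$ on this event is at least $\epsilon T/4$. Therefore
\begin{equation}\label{eq:change}
\Pr\nolimits_\mu(N_i\le k)\ge\frac14\quad\Longrightarrow\quad R_{\mu'}\ge\frac{\epsilon T}{64}\,e^{-22k(\mu_i-\mu_i')^2}.
\end{equation}

\emph{Part (i).} Take $\mu=(\frac12,\ldots,\frac12)$, $k=\frac12(T/K)^{2/3}$ and $\epsilon=\frac14(K/T)^{1/3}$. If some arm satisfies the premise of (\ref{eq:change}), raise its mean by $\epsilon$ to get $R_{\mu'}\ge\epsilon T/(64e)$. Otherwise use $T-N_{\max}\ge k(|\{i:N_i>k\}|-1)$ in (\ref{eq:step}). This gives $R_\mu\ge\frac k{16}(\frac{3K}4-1)\ge kK/64$.

\emph{Part (ii).} Put $\epsilon=2\delta/K\le1/(16K)$, $\tau=\epsilon^3T\ge8$ and $k=\ln\tau/(704\epsilon^2)$. Then $k\le\epsilon T\le T/2$.

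Let $\mathcal B$ be the set of $\mu'$ with two properties. The largest coordinate exceeds the second by some $w\in[\epsilon,2\epsilon]$. The second exceeds the third (or $1/4$, if $K=2$) by more than $2\epsilon$. For $K$ uniform points in an interval of length $1/2$, two given spacings exceed $a$ and $b$ with probability $(1-2a-2b)_+^K$. So
\[
\Pr(\mathcal B)=(1-6\epsilon)^K-(1-8\epsilon)^K\ge2K\epsilon(1-8\epsilon)^{K-1}\ge K\epsilon=2\delta .
\]
For $\mu'\in\mathcal B$ with best arm $i$, let $\mu$ be obtained by lowering $\mu_i'$ by $2w$. Arm $i$ is then the second best, so the map $\mu'\mapsto\mu$ is injective. It takes values in the cube and is piecewise linear with determinant $-1$, so it preserves measure.

We claim that $\max(R_\mu,R_{\mu'})\ge k/64$. If the premise of (\ref{eq:change}) holds, then $|\mu_i-\mu_i'|\le4\epsilon$ gives
\[
R_{\mu'}\ge\frac{\epsilon T}{64\sqrt\tau}=\frac{\sqrt\tau}{64\epsilon^2}\ge\frac k{64}.
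\]
Otherwise, under $\mu$, we have $N_i>k$ with probability at least $3/4$. On this event (\ref{eq:step}) gives $g(N)\ge k/16$. Indeed, if $N_i<N_{\max}$ then $T-N_{\max}>k$, and if $N_i=N_{\max}$ then $g(N)\ge(T-N_i)/16+\epsilon N_i/2\ge\epsilon T/16$. This proves the claim.

Thus $\mathcal B$ is covered by the set $\{\mu:R_\mu\ge k/64\}$ and its preimage under the map. That set therefore has probability at least $\delta$. Taking $\delta=KT^{-1/3}$ gives the bound on the average.
\end{proof}

The second trend has a dip. Let $K=2$ and let $q$ be a large integer. For both arms, let $D(s)=1/2$ for $s\le q$, $D(s)=1/8$ for $q<s\le2q$, and $D(s)=1$ for $s>2q$. Recall that at time $t$, A-UCB pulls the arm that maximizes $(\hat\mu_i+\sqrt{2\ln t/n_i})\,D(n_i)$.

\begin{prop}\label{prop:aucb}
On this trend with $T=8q$, A-UCB has $R(T)\ge T/64$ for all $\mu\in[1/2,1]^2$. Moreover, for $\mu=(1,1)$, any policy that is not told the horizon has regret at least $3q/32$ at one of the horizons $2q$ and $8q$.
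\end{prop}

\begin{proof}
The function $\psi(a)=a-F(a)$ is nondecreasing. It equals $a/2$ for $a\le q$ and is constant for $a\ge2q$. If $T=8q$ and $a$ is the smaller final count, then $F(a)+F(T-a)=F(T)-\psi(a)$. So the loss is at least $\mu_{\max}\psi(a)$.

Consider the first time at which A-UCB pulls an arm that already has $q+1$ pulls. The index of this arm is at most $(1+\sqrt{2\ln T/q})/8<1/4$. By Fact \ref{fact:hoeffding}, with probability at least $1-2q^{-3}$ we have $\hat\mu_j(s)+\sqrt{2\ln q/s}\ge\mu_j$ for both arms and all $1\le s<q$. On this event, an arm with fewer than $q$ pulls would have index at least $1/4$ at that time. So both arms have at least $q$ pulls, and the loss is at least $q/4=T/32$. The first claim follows.

For the second claim, let $a$ be the smaller count at time $2q$. If $a<q/2$, the gain at that time is $5q/8+3a/8<13q/16$, while the allocation $(q,q)$ gains $q$. If $a\ge q/2$, the loss at horizon $8q$ is at least $q/4$. One of the two cases has probability at least $1/2$.
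\end{proof}

By Theorem \ref{thm:generic}, on the same trend P-UCB has regret $O(\delta^{-2}\ln T)$ on all but a fraction $\delta$ of the square $[1/2,1]^2$.

\section{CONCLUSION}
\label{sec:conclusion}

Knowing the trend and the horizon is enough for logarithmic regret against the best policy on most instances, whatever the shape of the trend. For a fixed number of arms, P-UCB attains the optimal order $\delta^{-2}\ln T$ outside a fraction $\delta$ of the means. Up to logarithmic factors, it also attains the optimal average and worst-case rates over the class of all trends. We have not optimized the numerical constants, which are large. The dependence on $K$ in the typical case remains open, between the $K^2$ of Theorem \ref{thm:lower} and the $K^4$ of Theorem \ref{thm:generic}.

\end{document}
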